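\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{leftmargin=20pt,label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\SMP}{S^{\textup{MP}}_c}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graph Coarsening with Nonlinear Message-Passing\\ Guarantees at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
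\maketitle

Joly and Keriven showed that a graph coarsening with Restricted Spectral Approximation (RSA) constant $\epsilon$ preserves message-passing, and the training of Graph Neural Networks (GNNs), up to an error proportional to $\epsilon$. Their constant can grow exponentially with the number of layers, and their hypothesis on the activation function is only verified for linear networks.

In this work, we remove both restrictions for the same coarsened propagation matrix. For linear message-passing on low frequencies, the constant becomes $5$ at every depth. For ReLU graph convolutional networks of any depth and width, with weights of norm at most one, we bound the error relative to the input norm by $O(\epsilon^2+\tau\sqrt{\log(4+\epsilon/\tau)})$, where $\tau$ measures the roughness of the input features. We also prove a worst-case lower bound of order $\epsilon^2+\tau$. The rate is thus optimal up to the logarithm, and the RSA constant alone cannot control a ReLU network.

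\section{Introduction}

When a graph is too large for a learning algorithm, \textbf{graph coarsening} \cite{loukas} merges its nodes into groups and runs the algorithm on the smaller graph. The result is then lifted back to the original nodes, and one would like to know how much was lost on the way.

\paragraph{Graph Neural Networks.} Given a graph on $N$ nodes, a propagation matrix $S\in\RR^{N\times N}$ and features $H^0=X\in\RR^{N\times d}$, a \textbf{message-passing} GNN with $k$ layers computes
\begin{equation}\label{eq:gnn}
H^l=\sigma(SH^{l-1}\theta_l),\qquad \Phi_\theta(X,S)=H^k,
\end{equation}
with weight matrices $\theta_l$ and an entrywise activation $\sigma$. The main example is GCNconv \cite{kipf}: $\sigma$ is the ReLU and $S=\hat D^{-1/2}\hat A\hat D^{-1/2}$, where $\hat A=A+I$ is the adjacency matrix with added self-loops and $\hat D$ its degree matrix. Taking $\sigma=id$ gives the linear SGC model \cite{wu}.

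\paragraph{Graph coarsening and GNNs.} The \emph{Restricted Spectral Approximation} (RSA) constant $\epsilon$ of Loukas \cite{loukas} measures how well a coarsening retains a subspace $\cR$ of low frequencies. Joly and Keriven \cite{jk} introduced a propagation matrix $\SMP$ for which training on the coarsened graph has excess loss $O(\epsilon)$. They need the features to lie in $\cR$ and the activation to map $\cR$ into itself. The identity is their only example of such an activation, and they leave the nonlinear case open. Their bound also contains the powers of an operator norm that can exceed one. We therefore ask: \textbf{what does the RSA guarantee for a deep nonlinear GNN?}

\paragraph{Contribution.} We answer this question up to a logarithmic factor when $S$ is a shifted Laplacian, which is the main setting of \cite{jk} and includes GCNconv.
\begin{enumerate}
\item For linear message-passing, the constant of \cite{jk} can be replaced by one that is \textbf{independent of the graph, the coarsening and the depth}, once $S$ is normalized (Thm.~\ref{thm:lin}).
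\item For \textbf{ReLU networks and arbitrary features}, the error is at most of order $\epsilon^2+\tau\sqrt{\log(4+\epsilon/\tau)}$ (Thm.~\ref{thm:gnn}). Here $\tau^2$ is the mean frequency of the input divided by the cut-off frequency of $\cR$. The bound is \textbf{quadratic} in $\epsilon$, assumes nothing on the hidden layers, and depends on the depth only through the usual Lipschitz bound of the network. It yields a training guarantee (Cor.~\ref{cor:train}).
\item \textbf{Both $\epsilon^2$ and $\tau$ are necessary} (Thm.~\ref{thm:lower}). In particular, the conclusion of \cite[Thm.~2]{jk} does not extend to the ReLU as it stands.
\end{enumerate}

\paragraph{Related Work.} The closest work is \cite{jk}. Joly, Keriven and Roumy later lowered the RSA constant by changing the reduction matrix \cite{taxonomy}, and adapted the one-step linear bound of \cite{jk} to a two-level architecture \cite{core}. Earlier, Huang et al.\ \cite{huang} analysed coarsening for the APPNP model. Nonlinear networks have been treated under other hypotheses. The transferability theory of Levie et al.\ \cite{levie}, which covers coarsening, relies on Laplacian transfer and sampling errors. Koke et al.\ \cite{koke} redesign the propagation and bound the error through the operator-norm distance between heat kernels. For spectral sparsification, Krishnagopal \cite{krishnagopal} obtains a first-order bound with a depth-dependent constant. We know of no earlier RSA guarantee for ReLU networks that is uniform in depth, nor of corresponding lower bounds.

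Several of our tools are classical. The matrix $\SMP$ is a Galerkin approximation, and we borrow the Ritz projection, the splitting of the time interval and Aubin--Nitsche duality from finite element analysis \cite{thomee}. That the ReLU decreases the Dirichlet energy is an instance of the Beurling--Deny contraction property \cite{bd}. It was used for GNNs by Cai and Wang \cite{cai}, following Oono and Suzuki \cite{oono}. Comparing two evolutions at pairs of nearby points is the doubling of variables of Kruzhkov and Kuznetsov \cite{kuznetsov}. Our main step is to combine these ideas into one quadratic form, on pairs of original and coarsened signals, that no normalized layer can increase.

\paragraph{Outline.} Sec.~\ref{sec:background} recalls the framework. Sec.~\ref{sec:mp} states the guarantees and Sec.~\ref{sec:lower} the lower bounds. Complete proofs are in App.~\ref{app:proofs}, and use only elementary linear algebra.

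\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $Q^+$ for the Moore--Penrose inverse and $1_N$ for the all-ones vector. If $L$ is symmetric positive semi-definite (p.s.d.), then $L^{-1/2}=(L^+)^{1/2}$, $\|x\|_L=\|L^{1/2}x\|$ for a vector $x$, and $\|B\|_L=\|L^{1/2}BL^{-1/2}\|$ for a square matrix $B$. For an orthogonal projector $P$ we put $P^\perp=I-P$.

\section{Background on Graph Coarsening}\label{sec:background}

We use the framework of \cite{loukas,jk}. The graph $G$ comes with a symmetric p.s.d.\ Laplacian $L$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$.

\paragraph{Coarsening matrix.} A partition of the nodes into $n$ super-nodes is encoded by a \textbf{coarsening matrix} $Q\in\RR^{n\times N}$, where $Q_{ri}>0$ if node $i$ belongs to super-node $r$ and $Q_{ri}=0$ otherwise. The \textbf{lifting matrix} $Q^+=Q^\top(QQ^\top)^{-1}$ has a single nonzero entry in each row, which is positive. The coarsening is \textbf{uniform} if $Q$ takes the plain average over each super-node, in which case these entries equal $1$. We write
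\[
x_c=Qx,\qquad \Pi=Q^+Q,\qquad \cV=\operatorname{range}(Q^+).
\]
The matrix $\Pi$ is the orthogonal projector onto $\cV$, and its entries are nonnegative.

\paragraph{Restricted Spectral Approximation.} The quality of $Q$ is measured on a subspace $\cR\subset\RR^N$.

\begin{definition}[RSA constant \cite{loukas}]
The RSA constant $\epsilon=\epsilon_{L,Q,\cR}$ is the smallest $\epsilon\ge0$ such that $\|x-\Pi x\|_L\le\epsilon\|x\|_L$ for all $x\in\cR$.
\end{definition}

\paragraph{Known guarantees.} The propagation matrix of Joly and Keriven is $\SMP=QSQ^+$. Suppose that $\Pi$ and $S$ preserve $\ker(L)$ and that $S$ preserves $\cR$. They prove \cite[Thm.~1 and proof of Thm.~2]{jk} that for $x\in\cR$,
\begin{equation}\label{eq:jk}
\|S^kx-Q^+(\SMP)^kx_c\|_L\le C_k\,\epsilon\|x\|_L,\qquad C_k=(C_S+C_\Pi)\sum_{l=1}^k\bar C_\Pi^{k-l}C_S^{l-1},
\end{equation}
where $C_S=\|S\|_L$, $C_\Pi=\|\Pi S\|_L$ and $\bar C_\Pi=\|\Pi S\Pi\|_L$. Their bound on the excess training loss \cite[Thm.~2]{jk} is proportional to $C_\sigma^kC_k\epsilon$, with $C_\sigma$ the Lipschitz constant of $\sigma$ for $\|\cdot\|_L$. It requires $\sigma(\cR)\subset\cR$ and features in $\cR$.

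\section{Message-Passing on coarsened graphs}\label{sec:mp}

We first fix the relation between $S$, $L$ and $\cR$. We then treat linear message-passing, nonlinear networks, and training, in this order.

\subsection{Message-Passing guarantees}

\begin{assumption}\label{ass:S}
$L=\alpha I-S$ for some $\alpha>0$ with $\|S\|\le\alpha$, and $\ker(L)\subset\cV$.
\end{assumption}

\begin{assumption}\label{ass:R}
$\cR$ is spanned by the first $K<N$ vectors of an orthonormal eigenbasis of $L$, and $\lambda_{K+1}>0$. We call $\Lambda=\min(\lambda_{K+1},\alpha)$ the cut-off frequency.
\end{assumption}

Note that $\Lambda\ge\lambda_{K+1}/2$, and that no gap between $\lambda_K$ and $\lambda_{K+1}$ is needed. These assumptions are more specific than those behind \eqref{eq:jk}, but they cover the following cases.

\begin{example}\label{ex:delta}
GCNconv with $L=(1+\delta)I-S$, $\delta>0$, and any coarsening. Here $\alpha=1+\delta$. The experiments of \cite{jk} use $\delta=10^{-3}$, so that $\alpha^k\le e$ up to $k=1000$.
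\end{example}

\begin{example}\label{ex:gcn}
GCNconv on a connected graph with $L=I-S$ and $\hat D^{1/2}1_N\in\cV$. Here $\alpha=1$. This holds for the degree-weighted lifting of \cite{taxonomy,core}, paired with its pseudo-inverse.
\end{example}

\begin{example}\label{ex:comb}
A uniform coarsening of a connected graph, with $L=(D-A)/d_{\max}$ and $S=I-L$, where $D$ is the degree matrix and $d_{\max}$ the largest degree. Again $\alpha=1$.
\end{example}

Our first result removes $C_\Pi$ and $\bar C_\Pi$ from \eqref{eq:jk}.

\begin{theorem}\label{thm:lin}
Under Assumptions \ref{ass:S} and \ref{ass:R}, for all $x\in\cR$ and $k\ge1$,
\begin{equation}\label{eq:lin1}
\|S^kx-Q^+(\SMP)^kx_c\|_L\le\|S\|^{k-1}(\|S\|+k\lambda_N)\,\epsilon\|x\|_L .
\end{equation}
If moreover $\lambda_K\le\alpha$, that is, if $S$ has no negative eigenvalue on $\cR$, then
\begin{equation}\label{eq:lin2}
\|S^kx-Q^+(\SMP)^kx_c\|_L\le5\alpha^k\epsilon\|x\|_L .
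\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The error made at one step can be written with the Laplacian acting either on the coarsened graph or on the original one. We use the first form for the first $k/2$ steps and the second for the others. Each error is then damped by about $k/2$ propagations and contributes $O(\epsilon/k)$. Negative eigenvalues of $\SMP$ are handled by summation by parts. See App.~\ref{app:lin}.
\end{proof}

\paragraph{Multiplicative constants.} For small $k$ the constant $C_k$ may be below $5$. However, it can grow exponentially already on four nodes with $\alpha=1$, while \eqref{eq:lin2} does not grow at all. The same example shows that $5$ cannot be replaced by a number below $1$ (Remark~\ref{rem:exp}).

\subsection{Nonlinear GNNs on coarsened graphs}

A nonlinear activation creates high frequencies, about which the RSA says nothing. We allow this, and use the signs of the entries of $S$ instead.

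\begin{assumption}\label{ass:sigma}
The entries of $S$ are nonnegative, $\sigma:\RR\to\RR$ is $1$-Lipschitz with $\sigma(0)=0$, and at least one of the following holds:
\begin{enumerate}
\item $\sigma(ct)=c\,\sigma(t)$ for all $c\ge0$ and $t\in\RR$;
\item the coarsening is uniform and $S1_N\le\alpha1_N$ entrywise.
\end{enumerate}
\end{assumption}

Item i) covers the ReLU and the leaky ReLU in all three examples. Item ii) covers other activations such as $\tanh$, in Example~\ref{ex:comb} or for GCNconv on uniformly coarsened regular graphs. In both cases $\sigma$ commutes with $Q^+$. With $X_c=QX$, define
\[
\Err_\theta(X)=\|\Phi_\theta(X,S)-Q^+\Phi_\theta(X_c,\SMP)\|_F,\qquad C_\theta=\alpha^k\prod_{l=1}^k\|\theta_l\| .
\]
We say that $X$ has \textbf{roughness at most $\tau$} if
\[
\|L^{1/2}X\|_F^2\le\tau^2\Lambda\|X\|_F^2 .
\]
The columns of $X$ need not belong to $\cR$. The following is our main result.

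\begin{theorem}\label{thm:gnn}
Under Assumptions \ref{ass:S}--\ref{ass:sigma}, for every depth, all widths, all weights $\theta$ and all features $X$ of roughness at most $\tau>0$,
\begin{equation}\label{eq:main}
\Err_\theta(X)\le\eta(\epsilon,\tau)\,C_\theta\|X\|_F,\qquad\text{where}\quad\eta(\epsilon,\tau)=32\epsilon^2+17\tau\sqrt{\log(4+\epsilon/\tau)} .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Let $u$ be a hidden channel of the original network and $v$ the lifted channel of the coarsened one. In place of $\|u-v\|^2$ we follow $\|u\|^2+\|v\|^2-2\ip{u}{Wv}$, where $W$ performs a few steps of lazy diffusion on each graph. As $W$ has nonnegative entries, this is a Dirichlet energy on two copies of the node set, so $\sigma$ cannot increase it. As $W$ damps high frequencies, a propagation step increases it only slightly. This increase is paid for by the decrease of $\|v\|^2$, $\|u\|_L^2$ and $\|v\|_L^2$ during the same step. A weighted sum of the four quantities is therefore monotone along the network, and it suffices to evaluate it at the input. See App.~\ref{app:gnn}.
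\end{proof}

\paragraph{Reading the bound.} The factor $C_\theta\|X\|_F$ is the standard bound on the norm of either output. For the ReLU, the product of the $\|\theta_l\|$ is forced by homogeneity. The remaining factor $\eta$ involves neither the depth, the widths, the size of the graph nor the condition number of $L$. We have not optimized its numerical constants, and it improves on the trivial value $2$ only when $\epsilon$ and $\tau$ are small. The coarsening should thus preserve frequencies well above those of the features.

The term in $\tau$ is present even for a perfect coarsening, because $\epsilon$ only describes $Q$ on $\cR$. If one also knows $\|\Pi\|_L$, a simpler form of the argument gives a complementary bound, again uniform in depth.

\begin{proposition}\label{prop:global}
Let Assumption \ref{ass:S} hold, and let all eigenvalues of $S$ be at least $-(1-\nu)\alpha$ for some $\nu>0$. Suppose that $\sigma$ is $1$-Lipschitz, vanishes at $0$ and commutes with $Q^+$. Then, with $\omega=\max(\|\Pi\|_L^2-1,0)^{1/2}$,
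\[
\Err_\theta(X)\le C_\theta\Big(\|X-\Pi X\|_F+\frac{\omega}{\nu}\|X\|_F\Big).
\]
\end{proposition}

The proof is in App.~\ref{app:global}. Note that $\omega=0$ when $S$ commutes with $\Pi$.

\subsection{GNN training on coarsened graphs}

As in \cite{jk}, a loss $J$ defines two objectives on a bounded parameter set $\Theta$:
\[
R(\theta)=J(\Phi_\theta(X,S)),\qquad R_c(\theta)=J(Q^+\Phi_\theta(X_c,\SMP)).
\]
Let $\theta^\star$ minimize $R$ and $\theta_c$ minimize $R_c$ over $\Theta$.

\begin{corollary}\label{cor:train}
In the setting of Thm.~\ref{thm:gnn}, if $J$ is $C_J$-Lipschitz for $\|\cdot\|_F$, then
\begin{equation}\label{eq:train}
R(\theta_c)-R(\theta^\star)\le2C_J\,\eta(\epsilon,\tau)\,\|X\|_F\sup_{\theta\in\Theta}C_\theta .
\end{equation}
In the setting of \eqref{eq:lin2}, if $\sigma=id$, the output has one channel, the columns of $X$ lie in $\cR$ and $J$ is $C_J$-Lipschitz for $\|\cdot\|_L$, then
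\begin{equation}\label{eq:trainlin}
R(\theta_c)-R(\theta^\star)\le10\,\alpha^kC_J\,\epsilon\sup_{\theta\in\Theta}\|X\theta_1\cdots\theta_k\|_L .
\end{equation}
\end{corollary}

\begin{proof}
Since $R_c(\theta_c)\le R_c(\theta^\star)$, the excess loss is at most $2\sup_\Theta|R-R_c|$. Apply Thm.~\ref{thm:gnn} for \eqref{eq:train}, and \eqref{eq:lin2} with $x=X\theta_1\cdots\theta_k\in\cR$ for \eqref{eq:trainlin}.
\end{proof}

Inequality \eqref{eq:trainlin} gives the SGC case of \cite[Thm.~2]{jk} with $5\alpha^k$ in place of $C_k$. The hypothesis on $J$ in \eqref{eq:train} is weaker than the one used there, since $\|x\|_L\le\sqrt{\lambda_N}\|x\|$.

\section{Lower bounds}\label{sec:lower}

\paragraph{Setup.} We use GCNconv with the ReLU on connected weighted graphs with four nodes, self-loops allowed. We take $L=I-S$, $K=2$, and the uniform coarsening that merges nodes $3$ and $4$. The network has width one and $\theta_l=1$ for all $l$, so $C_\theta=1$.

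\begin{theorem}\label{thm:lower}
Let $t\in(0,1]$. In this setup, there are instances satisfying Assumptions \ref{ass:S}--\ref{ass:sigma}, with $0\neq X\in\cR$, of each of the following kinds.
\begin{enumerate}
\item $\epsilon=0$, $X$ has roughness at most $t$, $k=2$, and $\Phi_\theta(X,S)$ is at distance at least $t\|X\|/22$ from $\cV$. Moreover, for $\Theta=[0,1]^2$ and a nonnegative $1$-Lipschitz loss, every minimizer $\theta_c$ satisfies $R(\theta_c)-R(\theta^\star)\ge t\|X\|/40$.
\item $\epsilon\le t$, the roughness of $X$ is as small as desired, and $\Err_\theta(X)\ge t^2\|X\|/12$ at some depth.
\end{enumerate}
\end{theorem}

The graphs are given in App.~\ref{app:lower}.

\paragraph{The RSA alone does not control the ReLU.} The distance bound in item i) applies to any coarsened model whose output is lifted by $Q^+$, so another propagation matrix would not help. Replacing $L$ by $L+\delta I$ keeps $\cR$ and $\epsilon=0$, and makes $\|\cdot\|_L$ a norm. Every hypothesis of \cite[Thm.~2]{jk} then holds except $\sigma(\cR)\subset\cR$, and the bound stated there equals zero. That hypothesis therefore cannot be dropped without adding a term.

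\paragraph{The worst-case rate.} For $\epsilon,\tau\in(0,1]$, let $\mathcal E(\epsilon,\tau)$ be the supremum of $\Err_\theta(X)/(C_\theta\|X\|_F)$ over all instances of Assumptions \ref{ass:S}--\ref{ass:sigma} with RSA constant at most $\epsilon$ and roughness at most $\tau$. Thms.~\ref{thm:gnn} and \ref{thm:lower} give
\[
\frac{\epsilon^2+\tau}{34}\le\mathcal E(\epsilon,\tau)\le32\epsilon^2+17\tau\sqrt{\log(4+\epsilon/\tau)} .
\]
Since $\tau\sqrt{\log(4+\epsilon/\tau)}\le\sqrt3\,\tau+\sqrt{\epsilon\tau}$, the two sides agree up to an absolute constant when $\tau\ge\epsilon$ or $\tau\le\epsilon^3$. In between, their ratio is at most of order $\sqrt{\log(4/\epsilon)}$.

\section{Conclusion}

We showed that the propagation matrix of Joly and Keriven carries spectral guarantees over to ReLU networks of any depth. The RSA constant enters at second order, and the price of the nonlinearity is an unavoidable term that measures the roughness of the input.

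Some questions remain. We do not know whether the logarithm in \eqref{eq:main} is needed. Our proofs use that $S$ is symmetric and $\Pi$ orthogonal, so they cover neither attention nor the oblique reductions of \cite{taxonomy}. Finally, these are worst-case results, and we have not measured how tight they are on real data.

\appendix

\section{Proofs}\label{app:proofs}

Replacing $(S,L,\theta_l)$ by $(S/\alpha,L/\alpha,\alpha\theta_l)$ leaves both networks, $\epsilon$, the roughness, $C_\theta$ and $\|\Pi\|_L$ unchanged. It also rescales the two sides of \eqref{eq:lin1} and \eqref{eq:lin2} equally. We therefore assume $\alpha=1$ throughout, so that $S=I-L$, $\|S\|\le1$ and $\Lambda\le1$. Put
\[
T=\Pi S\Pi,\qquad M=\Pi L\Pi .
\]
These symmetric matrices preserve $\cV$. On $\cV$ we have $T=I-M$ and $\|v\|_L^2=\ip{v}{Mv}$. Hence, by diagonalization, $\|f(M)v\|_L\le\max|f|\cdot\|v\|_L$ for $v\in\cV$, the maximum being over the eigenvalues of $M$ present in $v$. The same holds for functions of $L$ on $\RR^N$. We use these facts without further mention.

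We have $Q^+(\SMP)^kx_c=T^k\Pi x$. If $\sigma$ commutes with $Q^+$, the lifted layers $V^l=Q^+H_c^l$ of the coarsened network have their columns in $\cV$ and satisfy
\begin{equation}\label{eq:lifted}
V^0=\Pi X,\qquad V^l=\sigma(TV^{l-1}\theta_l).
\end{equation}
For $v\in\cV$, define the residual $g(v)=Lv-Mv=\Pi^\perp Lv$. It is orthogonal to $\cV$, hence to $\ker(L)$, and
\begin{equation}\label{eq:res}
Su-Tv=S(u-v)-g(v)\qquad\text{for all }u\in\RR^N.
\end{equation}
The following elementary lemma will be used twice.

\begin{lemma}\label{lem:step}
Let $y,z$ lie in the span of the eigenvectors of $S$ with eigenvalue at least $-1+\nu$, where $\nu>0$, and let $z\perp\ker(L)$. Then $\|Sy-z\|^2\le\|y\|^2+\nu^{-1}\|L^{-1/2}z\|^2$.
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis, and consider a coordinate $i$ with eigenvalue $s\ge-1+\nu$. If $s=1$, then $z_i=0$ and $(sy_i-z_i)^2=y_i^2$. Otherwise, Cauchy--Schwarz gives $(sy_i-z_i)^2\le y_i^2+z_i^2/(1-s^2)$, and $1-s^2\ge\nu(1-s)$. Sum over $i$.
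\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:lin}

\begin{proof}
Let $\Gamma=M^+\Pi L$ be the Ritz projection, and $Z=\Gamma-\Pi$. Both take values in $\cV$. The kernel of $M$ in $\cV$ is $\ker(L)$, to which the range of $\Pi L$ is orthogonal, so $M\Gamma=\Pi L$. Thus $y-\Gamma y$ is $L$-orthogonal to $\cV$ for every $y$, and
\begin{equation}\label{eq:ritz}
\|y-\Gamma y\|_L^2+\|Zy\|_L^2=\|y-\Pi y\|_L^2\le\epsilon^2\|y\|_L^2\qquad(y\in\cR).
\end{equation}
The relation $M\Gamma=\Pi L$ also gives
\begin{equation}\label{eq:comm}
\Pi S-T\Pi=-MZ,\qquad \Gamma S-T\Gamma=-ZL .
\end{equation}
Telescoping the first identity,
\[
S^kx-T^k\Pi x=\Pi^\perp S^kx-\sum_{i=0}^{k-1}T^{k-1-i}MZS^ix .
\]
Since $S^ix\in\cR$, $\|T\|\le\|S\|$ and $\|M\|\le\lambda_N$, inequality \eqref{eq:lin1} follows from \eqref{eq:ritz}.

Now assume that the spectrum of $S$ on $\cR$ lies in $[0,1]$. Write $\epsilon_x=\epsilon\|x\|_L$ and $\xi=\Gamma S^kx-T^k\Pi x\in\cV$. Let $E_+$ and $E_-$ be the spectral projectors of $T$, on $\cV$, for $[0,1]$ and $[-1,0)$. By $L$-orthogonality and \eqref{eq:ritz},
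\begin{equation}\label{eq:three}
\|S^kx-T^k\Pi x\|_L^2\le\epsilon_x^2+\|E_+\xi\|_L^2+\|E_-\xi\|_L^2 .
\end{equation}
For $0\le j\le k$, telescoping the first identity of \eqref{eq:comm} before step $j$ and the second one after it gives
\begin{equation}\label{eq:split}
\xi=T^{k-j}ZS^jx-\sum_{i=0}^{j-1}T^{k-1-i}MZS^ix-\sum_{i=j}^{k-1}T^{k-1-i}ZLS^ix .
\end{equation}

\emph{Nonnegative eigenvalues.} Let $\beta_i=\max_{s\in[0,1]}s^i(1-s)$. Then $\beta_0=1$, and $\beta_i=\frac{(1+1/i)^{-i}}{i+1}\le\frac1{2(i+1)}$ for $i\ge1$. Taking $j=\lfloor k/2\rfloor$ in \eqref{eq:split},
\[
\|E_+\xi\|_L\le\Big(1+\sum_{i=0}^{j-1}\beta_{k-1-i}+\sum_{i=j}^{k-1}\beta_i\Big)\epsilon_x\le2\epsilon_x .
\]
Indeed, for $k=1$ the sums reduce to $\beta_0$. For $k\ge2$ they have $k$ terms in total, each of index at least $j\ge1$ and hence at most $\frac1{2(j+1)}\le\frac1k$.

\emph{Negative eigenvalues.} Taking $j=0$ gives $\xi=T^kZx-y$ with $y=\sum_{i=0}^{k-1}T^{k-1-i}ZLS^ix$. If $k=1$, then $\|y\|_L\le\epsilon_x$. If $k\ge2$, we write
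\[
My=y-Ty=ZLS^{k-1}x-T^kZLx+\sum_{i=0}^{k-2}T^{k-1-i}ZL^2S^ix .
\]
The maximum of $s^i(1-s)^2$ on $[0,1]$ is $1$ for $i=0$, and $\frac{4(1+2/i)^{-i}}{(i+2)^2}\le\frac4{3(i+2)^2}$ for $i\ge1$. These maxima sum to at most $5/3$. As the eigenvalues of $M$ on the range of $E_-$ exceed $1$,
\[
\|E_-y\|_L\le\|My\|_L\le(\tfrac14+1+\tfrac53)\epsilon_x\le3\epsilon_x .
\]
In both cases $\|E_-\xi\|_L\le4\epsilon_x$. The right-hand side of \eqref{eq:three} is thus at most $21\epsilon_x^2$, which proves \eqref{eq:lin2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gnn}}\label{app:gnn}

By \eqref{eq:gnn} and \eqref{eq:lifted}, the maps $X\mapsto H^k$ and $X\mapsto V^k$ vanish at $0$ and are $C_\theta$-Lipschitz for $\|\cdot\|_F$. Hence $\Err_\theta(X)\le2C_\theta\|X\|_F$, which proves the theorem if $\epsilon>1/4$. In the rest of this subsection, $\epsilon\le1/4$.

Let $P$ be the spectral projector of $L$ for $[0,\Lambda)$. Its range is contained in $\cR$, and $\|P^\perp y\|\le\Lambda^{-1/2}\|P^\perp y\|_L$ for all $y$. The first two lemmas extract second-order information from the RSA.

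\begin{lemma}\label{lem:dual}
For $x\in\cR$, we have $\|\Pi^\perp x\|\le\epsilon\sqrt{2/\Lambda}\,\|x\|_L$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the smallest constant such that $\|\Pi^\perp y\|\le\gamma\|y\|_L$ for all $y\in\RR^N$. It is finite because $\ker(L)\subset\cV$. Taking $y=\Pi^\perp x$ gives $\|\Pi^\perp x\|\le\gamma\epsilon\|x\|_L$ for $x\in\cR$. Hence, for every $y$,
\[
\|\Pi^\perp y\|\le\gamma\epsilon\|Py\|_L+\Lambda^{-1/2}\|P^\perp y\|_L\le(\gamma^2\epsilon^2+1/\Lambda)^{1/2}\|y\|_L .
\]
So $\gamma^2\le\gamma^2\epsilon^2+1/\Lambda$, and $\gamma^2\le2/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $\cV'$ be the span of the eigenvectors of $M$ in $\cV$ with eigenvalue at most $\Lambda/2$. Then
\begin{align}
\|L^{-1/2}Pg(b)\|&\le4\epsilon^2\|b\|_L+\epsilon\Lambda^{-1/2}\|Mb\| &&(b\in\cV),\label{eq:low}\\
\|P^\perp b\|&\le4\epsilon\Lambda^{-1/2}\|b\|_L &&(b\in\cV').\label{eq:high}
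\end{align}
\end{lemma}

\begin{proof}
Let $b\in\cV$ and $h=\|P^\perp b\|_L$. For $x$ in the range of $P$,
\[
\ip{x}{g(b)}=\ip{\Pi^\perp x}{\Pi^\perp LPb}+\ip{\Pi^\perp x}{LP^\perp b}.
\]
In the first term, apply Lemma~\ref{lem:dual} to $x$ and to $LPb\in\cR$, and note that $\|LPb\|_L\le\Lambda\|b\|_L$. In the second, use Cauchy--Schwarz for $\|\cdot\|_L$ and the RSA. This gives
\begin{equation}\label{eq:xg}
|\ip{x}{g(b)}|\le\|x\|_L\,(2\epsilon^2\|b\|_L+\epsilon h).
\end{equation}
Put $r=\Lambda^{-1/2}\|P^\perp Mb\|$. Since $Lb=Mb+g(b)$ and $\ip{b}{g(b)}=0$,
\[
h^2=\ip{P^\perp b}{Mb}-\ip{Pb}{g(b)}\le hr+2\epsilon^2\|b\|_L^2+\epsilon h\|b\|_L .
\]
Thus $(h-2\epsilon\|b\|_L)(h+\epsilon\|b\|_L)\le hr\le(h+\epsilon\|b\|_L)r$, and
\begin{equation}\label{eq:h}
h\le2\epsilon\|b\|_L+r .
\end{equation}
Inserting \eqref{eq:h} in \eqref{eq:xg} and taking $x=L^+Pg(b)$ proves \eqref{eq:low}.

Let $c\le1$ be the smallest constant such that $\|P^\perp b\|_L\le c\|b\|_L$ on $\cV'$. For $b\in\cV'$ we have $Mb\in\cV'$, so $r\le\|P^\perp Mb\|_L/\Lambda\le c\|Mb\|_L/\Lambda\le c\|b\|_L/2$. By \eqref{eq:h}, $c\le2\epsilon+c/2$. Hence $c\le4\epsilon$, which gives \eqref{eq:high}.
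\end{proof}

We now build the monotone quantity. Set
\[
\chi=\log(4+\epsilon/\tau),\qquad\zeta=e^{-\chi},\qquad m=1+\lceil4\chi/\Lambda\rceil,\qquad\kappa=\epsilon(4\epsilon+\zeta),
\]
so that
\begin{equation}\label{eq:param}
(1-\Lambda/4)^{m-1/2}\le\zeta\le\tfrac14,\qquad m\Lambda\le2+4\chi,\qquad\kappa\le4\epsilon^2+\tau .
\end{equation}
The lazy matrices $\bar S=(I+S)/2=I-L/2$ and $\bar T=\Pi\bar S\Pi$ are p.s.d., have norm at most $1$ and have nonnegative entries. On $\cV$, $\bar T=I-M/2$. For $u,v\in\RR^N$, write $a=\bar S^mu$ and $b=\bar T^mv$, and define
\begin{align}
\cD(u,v)&=\|u\|^2+\|v\|^2-2\ip{a}{b}=\|a-b\|^2+(\|u\|^2-\|a\|^2)+(\|v\|^2-\|b\|^2),\label{eq:D}\\
\cF(u,v)&=\cD(u,v)+3\kappa^2\|v\|^2+\frac6\Lambda\big(\|u\|_L^2+\|v\|_L^2\big).\notag
\end{align}
Both are p.s.d.\ quadratic forms on $\RR^{2N}$.

\begin{lemma}[Activation]\label{lem:act}
For all $u,v\in\RR^N$, we have $\cF(\sigma(u),\sigma(v))\le\cF(u,v)$.
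\end{lemma}

\begin{proof}
With $z=(u,v)\in\RR^{2N}$ and $W=\bar S^m\bar T^m$, we have $\cF(u,v)=z^\top Bz$ for
\[
B=\begin{pmatrix}I+6L/\Lambda&-W\\-W^\top&(1+3\kappa^2)I+6L/\Lambda\end{pmatrix}.
\]
This matrix is p.s.d., and its off-diagonal entries are nonpositive.

Under item i) of Assumption~\ref{ass:sigma}, split $z=z_+-z_-$ into positive and negative parts. Then $\sigma(z)=c_+z_++c_-z_-$, where $c_\pm=\sigma(\pm1)\in[-1,1]$. The vectors $z_\pm$ are nonnegative with disjoint supports, so $z_+^\top Bz_-\le0$. Therefore
\[
\sigma(z)^\top B\sigma(z)\le z_+^\top Bz_++z_-^\top Bz_--2z_+^\top Bz_-=z^\top Bz .
\]

Under item ii), $\Pi1_N=1_N$ and $\bar S1_N\le1_N$. Hence $W1_N\le1_N$, $W^\top1_N\le1_N$ and $L1_N\ge0$, so $B1_{2N}\ge0$. All coefficients in
\[
z^\top Bz=\sum_{i<j}(-B_{ij})(z_i-z_j)^2+\sum_i(B1_{2N})_i\,z_i^2
\]
are then nonnegative, and applying $\sigma$ increases none of the squares.
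\end{proof}

\begin{lemma}[Propagation]\label{lem:prop}
For all $u\in\RR^N$ and $v\in\cV$, we have $\cF(Su,Tv)\le\cF(u,v)$.
\end{lemma}

\begin{proof}
Put
\[
p=\|\bar T^{1/2}v\|_L,\qquad q=\Lambda^{-1/2}\big(\|L\bar S^{1/2}u\|+\|M\bar T^{1/2}v\|\big).
\]
Since $I-S^2=2L\bar S$, and $I-T^2=2M\bar T$ on $\cV$, we have
\[
\|v\|^2-\|Tv\|^2=2p^2,\qquad \|u\|_L^2-\|Su\|_L^2+\|v\|_L^2-\|Tv\|_L^2\ge\Lambda q^2 .
\]
So $\cF-\cD$ decreases by at least $6\kappa^2p^2+6q^2$. The last two brackets in \eqref{eq:D} do not increase, because $I-\bar S^{2m}$ and $I-\bar T^{2m}$ are p.s.d.\ and commute with the contractions $S$ and $T$ respectively. The pair $(a,b)$ becomes $(Sa,Tb)$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\|Sa-Tb\|^2-\|a-b\|^2\le6\kappa^2p^2+6q^2 .
\end{equation}

\emph{Low frequencies.} By \eqref{eq:res}, $P(Sa-Tb)=SP(a-b)-Pg(b)$. As $\Lambda\le1$, Lemma~\ref{lem:step} applies on the range of $P$ with $\nu=1$. Using \eqref{eq:low}, $\|b\|_L\le p$ and $\|Mb\|\le\sqrt\Lambda\,q$, we get
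\begin{equation}\label{eq:lowinc}
\|P(Sa-Tb)\|^2-\|P(a-b)\|^2\le(4\epsilon^2p+\epsilon q)^2 .
\end{equation}

\emph{High frequencies.} Factoring the difference of squares,
\begin{equation}\label{eq:highinc}
\|P^\perp(Sa-Tb)\|^2-\|P^\perp(a-b)\|^2=-2\ip{P^\perp(La-Mb)}{P^\perp(\bar Sa-\bar Tb)} .
\end{equation}
Write $b=b'+b''$, with $b'\in\cV'$ and $b''$ in the orthogonal complement $\cV''$ of $\cV'$ in $\cV$. The eigenvalues of $L$ on the range of $P^\perp$, and those of $M$ on $\cV''$, are at least $\Lambda/2$. The corresponding eigenvalues of $\bar S$ and $\bar T$ lie in $[0,1-\Lambda/4]$. By \eqref{eq:param},
\[
\|P^\perp La\|+\|Mb''\|\le\zeta\sqrt\Lambda\,q,\qquad
\|P^\perp\bar Sa\|+\|\bar Tb''\|\le\frac2\Lambda\big(\|P^\perp La\|+\|Mb''\|\big)\le\frac{2\zeta q}{\sqrt\Lambda}.
\]
Applying \eqref{eq:high} to $Mb'\in\cV'$ and to $\bar Tb'\in\cV'$,
\[
\|P^\perp Mb'\|\le\frac{4\epsilon}{\sqrt\Lambda}\sqrt{\frac\Lambda2}\,\|Mb'\|\le3\epsilon\sqrt\Lambda\,q,\qquad\|P^\perp\bar Tb'\|\le\frac{4\epsilon p}{\sqrt\Lambda}.
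\]
Hence \eqref{eq:highinc} is at most $2(3\epsilon+\zeta)q\,(4\epsilon p+2\zeta q)$.

Adding \eqref{eq:lowinc} and using $\epsilon,\zeta\le1/4$, the left-hand side of \eqref{eq:goal} is at most
\begin{align*}
16\epsilon^4p^2+8\epsilon(\epsilon^2+3\epsilon+\zeta)pq+\big(\epsilon^2+4\zeta(3\epsilon+\zeta)\big)q^2
&\le\kappa^2p^2+8\kappa pq+2q^2\\
&\le5\kappa^2p^2+6q^2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Output and input]\label{lem:ends}
For all $u,v\in\RR^N$, we have $\|u-v\|^2\le3\cF(u,v)$. For $x\in\cR$,
\[
\cF(x,\Pi x)\le3\kappa^2\|x\|^2+48\chi\|x\|_L^2/\Lambda .
\]
\end{lemma}

\begin{proof}
For $\varphi\in[0,1]$ we have $(1-\varphi)^2\le1-\varphi^2$. Hence $\|u-a\|^2\le\|u\|^2-\|a\|^2$, and likewise for $v$ and $b$. Writing $u-v=(u-a)+(a-b)+(b-v)$ gives $\|u-v\|^2\le3\cD(u,v)\le3\cF(u,v)$.

Now take $u=x$ and $v=\Pi x$. Then $\|a-b\|^2\le3(\|\Pi^\perp x\|^2+\|u-a\|^2+\|v-b\|^2)$. For $\lambda\in[0,2]$ and $\varphi=(1-\lambda/2)^m$,
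\[
3(1-\varphi)^2+1-\varphi^2\le4(1-\varphi)\le2m\lambda .
\]
Applying this to the eigenvalues of $L$, and to those of $M$ on $\cV$, we obtain from \eqref{eq:D}
\[
\cD(x,\Pi x)\le3\|\Pi^\perp x\|^2+2m\big(\|x\|_L^2+\|\Pi x\|_L^2\big).
\]
Lemma~\ref{lem:dual} gives $3\|\Pi^\perp x\|^2\le\|x\|_L^2/\Lambda$, and the RSA gives $\|\Pi x\|_L^2\le(1+\epsilon)^2\|x\|_L^2\le2\|x\|_L^2$. Therefore
\[
\cF(x,\Pi x)\le3\kappa^2\|x\|^2+(19+6m\Lambda)\|x\|_L^2/\Lambda .
\]
Finally, $19+6m\Lambda\le31+24\chi\le48\chi$, by \eqref{eq:param} and $\chi\ge\log4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gnn}]
Extend $\cF$ to pairs of matrices by summing over columns, that is, $\cF(U,V)=\big\|B^{1/2}\binom UV\big\|_F^2$. Then $\cF(U\theta_l,V\theta_l)\le\|\theta_l\|^2\cF(U,V)$.

Run both networks on the input $PX$, and call $H^l$ and $V^l$ the resulting layers. By \eqref{eq:lifted} and Lemmas \ref{lem:act} and \ref{lem:prop},
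\[
\cF(H^l,V^l)\le\cF(SH^{l-1}\theta_l,TV^{l-1}\theta_l)\le\|\theta_l\|^2\cF(H^{l-1},V^{l-1}).
\]
The columns of $PX$ lie in $\cR$, so Lemma~\ref{lem:ends} yields
\[
\Err_\theta(PX)^2\le3C_\theta^2\,\cF(PX,\Pi PX)\le C_\theta^2(9\kappa^2+144\chi\tau^2)\|X\|_F^2 .
\]
Moreover $\|X-PX\|_F\le\tau\|X\|_F$, and both networks are $C_\theta$-Lipschitz. With \eqref{eq:param} and $\chi\ge1$, we conclude that
\[
\Err_\theta(X)\le(3\kappa+12\tau\sqrt\chi+2\tau)\,C_\theta\|X\|_F\le(12\epsilon^2+17\tau\sqrt\chi)\,C_\theta\|X\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:global}}\label{app:global}

\begin{proof}
Let $u\in\RR^N$ and $v\in\cV$. Since $Mv\perp\ker(L)$, we have $\ip{L^{1/2}v}{L^{-1/2}Mv}=\|v\|_L^2$. Also $L^{-1/2}Mv=(L^{1/2}\Pi L^{-1/2})^\top L^{1/2}v$. Expanding the square,
\[
\|L^{-1/2}g(v)\|^2=\|L^{-1/2}Mv\|^2-\|v\|_L^2\le\omega^2\|v\|_L^2 .
\]
By \eqref{eq:res} and Lemma~\ref{lem:step}, $\|Su-Tv\|^2\le\|u-v\|^2+\omega^2\|v\|_L^2/\nu$. The eigenvalues of $T$ on $\cV$ are at least $-1+\nu$, so $\|v\|^2-\|Tv\|^2\ge\nu\|v\|_L^2$. Hence the form $\|u-v\|^2+(\omega/\nu)^2\|v\|^2$ does not increase under $(u,v)\mapsto(Su,Tv)$. It does not increase under $\sigma$ either. Summed over columns, it is multiplied by at most $\|\theta_l\|^2$ under the weights. Induction along \eqref{eq:lifted} gives $\Err_\theta(X)^2\le C_\theta^2\big(\|X-\Pi X\|_F^2+(\omega/\nu)^2\|\Pi X\|_F^2\big)$.
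\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $\cV=\{y:y_3=y_4\}$. In both graphs below, nodes $3$ and $4$ have the same degree. The vector $x_0=\hat D^{1/2}1_4$, which spans $\ker(L)$, thus lies in $\cV$, and Assumptions \ref{ass:S}--\ref{ass:sigma} hold. By the Courant--Fischer formula, $\lambda_3$ is at least the smallest eigenvalue of the principal submatrix of $L$ on $\{3,4\}$.

\begin{proof}[Proof of item i)]
Let $\Delta=8/t^2$ and
\[
\hat A=\begin{pmatrix}\Delta-3&0&2&1\\0&\Delta-3&2&1\\2&2&1&0\\1&1&0&3\end{pmatrix},\qquad\hat D=\operatorname{diag}(\Delta,\Delta,5,5),\qquad X=(1,-1,0,0)^\top .
\]
Then $LX=(3/\Delta)X$ with $3/\Delta\le3/8$. The submatrix of $L$ on $\{3,4\}$ is $\operatorname{diag}(4/5,2/5)$, so $\lambda_3\ge2/5>3/8$. Hence $\cR=\operatorname{span}(x_0,X)\subset\cV$ and $\epsilon=0$. The roughness of $X$ is at most $t$, because $3/(\Delta\Lambda)\le15t^2/16$.

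Put $s=1-3/\Delta\ge5/8$ and $c=s/\sqrt{5\Delta}$, so that $t/11\le c\le1$. The first layers are $H^1=V^1=(s,0,0,0)^\top$, and the outputs are
\[
H^2=(s^2,0,2c,c)^\top,\qquad V^2=\Pi H^2=(s^2,0,\tfrac32c,\tfrac32c)^\top .
\]
The distance from $H^2$ to $\cV$ is $c/\sqrt2=c\|X\|/2\ge t\|X\|/22$.

For $\theta\in[0,1]^2$, both outputs are multiplied by $\theta_1\theta_2$. The $1$-Lipschitz loss $J(y)=|1-(3y_3-4y_4)/5|$ gives
\[
R(\theta)=1-\tfrac25c\,\theta_1\theta_2,\qquad R_c(\theta)=1+\tfrac3{10}c\,\theta_1\theta_2 .
\]
Every minimizer of $R_c$ has $\theta_1\theta_2=0$, so its excess loss is $2c/5\ge2t/55\ge t\|X\|/40$.
\end{proof}

\begin{proof}[Proof of item ii)]
Let $w=1/t^2$ and $\rho=1/(2w)=t^2/2$. For an integer $\Delta\ge w+2$, let
\[
\hat A=\begin{pmatrix}\Delta-1&0&1&0\\0&\Delta-1&0&1\\1&0&1&w\\0&1&w&1\end{pmatrix},\qquad\hat D=\operatorname{diag}(\Delta,\Delta,w+2,w+2).
\]
All limits are taken as $\Delta\to\infty$ with $t$ fixed. The vector $x=\hat D^{1/2}(1,-1,y,-y)^\top$ satisfies $Lx=\lambda x$ if and only if
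\[
1-y=\lambda\Delta,\qquad(2w+1)y-1=\lambda(w+2)y .
\]
After eliminating $\lambda$, the intermediate value theorem gives a solution $y\in(0,1)$. It satisfies $0<\lambda<1/\Delta$, so $y\to1/(2w+1)$ and $\lambda\Delta\to1/(1+\rho)$. The submatrix bound gives $\lambda_3\ge1/(w+2)>\lambda$, hence $\cR=\operatorname{span}(x_0,x)$. Since $\Pi x=\sqrt\Delta\,(1,-1,0,0)^\top$,
\[
\epsilon^2=\frac{\|x-\Pi x\|_L^2}{\|x\|_L^2}=\frac{(2+4w)y^2}{2(1-y)^2+4wy^2}\longrightarrow\rho<t^2 .
\]

Take $X=x_0+x$. Its roughness is at most $\sqrt{\lambda(w+2)}$, which tends to $0$. The entries of $X$, $S$ and $\Pi$ are nonnegative, so the ReLU acts as the identity in both networks. We have $T\Pi x=(1-1/\Delta)\Pi x$. At depth $k=\Delta$, the two outputs are therefore $x_0+(1-\lambda)^\Delta x$ and $x_0+(1-1/\Delta)^\Delta\Pi x$. Comparing their first two coordinates and using $\|X\|^2=4\Delta+O(1)$,
\[
\liminf\frac{\Err_\theta(X)}{\|X\|}\ge\frac{e^{-1/(1+\rho)}-e^{-1}}{\sqrt2}\ge\frac{\rho}{\sqrt2\,e\,(1+\rho)}\ge\frac{t^2}{3\sqrt2\,e}>\frac{t^2}{12}.
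\]
Any sufficiently large $\Delta$ gives the required instance.
\end{proof}

\begin{remark}\label{rem:exp}
In the second family, $\|\Pi x\|_L^2=2$ and $\|x\|_L^2\to2/(1+\rho)$. Thus $\bar C_\Pi\ge\|T\Pi x\|_L/\|x\|_L\to\sqrt{1+\rho}$. For large $\Delta$, the constant $C_k\ge C_S\bar C_\Pi^{k-1}$ in \eqref{eq:jk} therefore grows exponentially with $k$, whereas \eqref{eq:lin2} applies with $\alpha=1$. Moreover, $Sx-T\Pi x=(x-\Pi x)-\lambda x+\Pi x/\Delta$, so $\|Sx-T\Pi x\|_L/(\epsilon\|x\|_L)\to1$. No constant below $1$ is thus possible in \eqref{eq:lin2}.
\end{remark}

\end{document}
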